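# The Complexity of Learning in a Drifting Environment That Reacts to the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long showed that a class of VC-dimension $d$ can be tracked to accuracy $\epsilon$ from independent examples whose distribution drifts at rate $c\epsilon^3/d$, or at rate $c\epsilon^2/d$ in the realizable case. We remove the independence assumption and join the two conditions. If the best error in the class is at most $L$, a drift rate of
$$\frac{c\,\epsilon^3}{d\,(L+\epsilon)}$$
can be tolerated even when each distribution is chosen after seeing all earlier examples and hypotheses. The bounds on the drift and on the best error need only hold in expectation. The condition is necessary, up to a constant factor, for every $L$ and every class with $d\ge2$. It follows from a high-probability bound, for a deterministic algorithm, that holds for every stochastic process. We also show that Long's algorithm for the realizable case can lose a factor of $d$ in this setting.

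**Keywords:** Concept drift, dependent data, adaptive adversaries, agnostic learning, chaining, VC-dimension.

## 1. Introduction

What a learner sees tomorrow may depend on what it saw and did today, as when senders of spam respond to a filter. The classical theory of drifting environments [10, 2, 3, 15] leaves this out. It fixes distributions $P_1,P_2,\dots$ in advance, with consecutive ones at total variation distance at most $\Delta$, and draws one example independently from each. We call such an environment *oblivious*. For a class $\mathcal F$ of VC-dimension $d$, Long [15] proved that $\Delta\le c\epsilon^3/d$ suffices to predict within $\epsilon$ of the best member of $\mathcal F$. He also proved that $\Delta\le c\epsilon^2/d$ suffices if some member of $\mathcal F$ has zero error at each time.

In this paper the examples form an arbitrary stochastic process, and $P_t$ is the conditional distribution of the $t$th example given the past. Thus $P_t$ is random, and so is the least error $L_t$ of $\mathcal F$ under $P_t$. Suppose that the expected distance from $P_t$ to $P_{t+1}$ is at most $\Delta$ and that $\mathbf E L_t\le L$. We show that a deterministic algorithm makes a mistake with probability at most
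$$\mathbf E L_t+O\left((Ld\Delta)^{1/3}+(d\Delta)^{1/2}\right)$$
at every large enough time $t$ (Theorem 2). Long's two theorems are the cases $L=1$ and $L=0$, restricted to oblivious environments. A matching lower bound holds already for oblivious environments (Theorem 4). So, at every noise level, the ability to react gains the environment only a constant factor.

When $L$ is a constant, the upper bound follows from uniform convergence and a standard coupling. As $L+\epsilon$ becomes small, that argument loses a logarithmic factor, and minimizing disagreements really does lose one, even without drift [8]. Long avoided the logarithm in the realizable case by orienting a hypercube and exchanging the test example with the training examples. This exchange fails when examples can carry information about their predecessors. Indeed, with an orientation that meets Long's requirements, his algorithm may need $\Delta=O(\epsilon^2/d^2)$, whatever window it uses (Theorem 5). Larsen, Pabbaraju and Shetty [14] found that one-inclusion and majority-vote learners are similarly fragile in a batch model with adaptively inserted examples. The general reduction from adaptive to oblivious adversaries in [4] increases the sample size polynomially.

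Our algorithm grows a tree of hypotheses. Let $f$ be a nearly best member of $\mathcal F$. Suppose we could delete, from a fresh stretch of examples, those that $f$ misclassifies and those affected by drift. An optimal realizable learner would then return a hypothesis that is rarely wrong where $f$ is right. We try all deletions and charge each one its description length. Deleting whole blocks costs only a constant per bad example. Moreover, the errors that $f$ shares with the parent hypothesis are cheap to describe, and if $f$ has many other errors, the parent is already better than $f$. A chaining argument along the tree then selects a hypothesis.

Several ingredients have precedents. Kearns and Li [12] searched for a subsample free of malicious errors. Hopkins, Kane, Lovett and Mahajan [11] reduced agnostic to realizable learning by enumerating runs of a realizable learner and validating the results. Audibert and Bousquet [1] combined chaining with description-length penalties.

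### 1.1. A bound for every process

The tracking theorem comes from a statement with no assumption on the drift. Using the last $m$ examples, and given neither $L_t$, $\delta$ nor the drift, our algorithm has excess error
$$O\left(\sqrt{\frac{L_t\,(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}+\omega_t(m)\right)$$
with probability $1-\delta$ (Theorem 1). Here $\omega_t(m)$ is the largest distance from $P_t$ to a distribution in the window, along the path that actually occurred.

For i.i.d. examples this is the optimal bound recently proved by Mathiasen, Qian and Zhivotovskiy [17]. They sharpen Long's orientation of the hypercube, and their analysis, like his, rests on exchangeability. Our contribution is that the bound survives arbitrary dependence, at a price linear in the drift. Theorem 3 also chooses $m$ from the data, at the cost of adding $\ln\ln m$ to $d$.

Other work since [15] treats independent examples with finer measures of drift [19], unknown drift [7, 18], or Massart noise [16]. Dependent drifting data have been studied under mixing conditions [9], and through sequential complexities [13], whose worst-case values are not controlled by the VC-dimension. We need neither. We make no claim of computational efficiency.

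## 2. Preliminaries

Let $X$ be countable, let $Z=X\times\{0,1\}$, and let $\mathcal F$ be a class of functions from $X$ to $\{0,1\}$ with VC-dimension $1\le d<\infty$. For any $h:X\to\{0,1\}$ and distributions $P,Q$ on $Z$, put¹
$$E_h=\{(x,y):h(x)\ne y\},\qquad \mathrm{er}_P(h)=P(E_h),\qquad \|P-Q\|=\sup_E|P(E)-Q(E)|.$$
We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

An *environment* is a sequence of examples $z_t=(x_t,y_t)$ adapted to a filtration $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$, which may include hidden state. Let $P_t$ be the conditional distribution of $z_t$ given $\mathcal H_{t-1}$, and define
$$L_t=\inf_{f\in\mathcal F}\mathrm{er}_{P_t}(f),\qquad \omega_t(m)=\max_{t-m\le i\le t}\|P_i-P_t\|.$$
An algorithm computes a hypothesis $h_t$, not necessarily in $\mathcal F$, from $z_1,\dots,z_{t-1}$. Our algorithms are deterministic, so $P_t$ may depend on $h_t$, and $\Pr(h_t(x_t)\ne y_t)=\mathbf E\,\mathrm{er}_{P_t}(h_t)$.

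An algorithm *$(\epsilon,\Delta,L)$-tracks* $\mathcal F$ if, whenever $\mathbf E\|P_{t+1}-P_t\|\le\Delta$ and $\mathbf EL_t\le L$ for all $t$, we have $\Pr(h_t(x_t)\ne y_t)\le\mathbf EL_t+\epsilon$ for all large enough $t$.

The upper bounds use two published results.

**LEMMA 1 (Hanneke [6]).** *There is an absolute constant $c_0\ge1$ such that every $\mathcal F$ has a deterministic learner $A$ with the following property. Suppose $\mathrm{er}_Q(f)=0$ for some $f\in\mathcal F$, and let $n\ge1$, $u\ge0$ and $S\sim Q^n$. Then $\mathrm{er}_Q(A(S))\le c_0(d+u)/n$ with probability at least $1-e^{-u}$.*

Fix such an $A$, and define it arbitrarily on the empty sample and on samples inconsistent with $\mathcal F$.

**LEMMA 2 (Sauer [20], Shelah [21]).** *For $0<\gamma\le1$, the number of restrictions of $\mathcal F$ to a set of at most $M$ points is at most $\sum_{i\le d}\binom Mi\le\gamma^{-d}(1+\gamma)^M\le\gamma^{-d}e^{\gamma M}$.*

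We also need two standard exponential inequalities.

**LEMMA 3.** *Let $\xi_1,\dots,\xi_n$ be adapted $\{0,1\}$-valued variables, and let $p_i$ be the mean of $\xi_i$ given the past. For $0<\theta\le1$ and $u\ge0$, each of*
$$\sum\xi_i\le(1+\theta)\sum p_i+\frac u\theta,\qquad \sum p_i\le(1+\theta)\sum\xi_i+\frac{2u}\theta$$
*holds with probability at least $1-e^{-u}$.*

**Proof:** We have $e^\theta-1\le\theta(1+\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$. Hence $\exp(\theta\xi_i-\theta(1+\theta)p_i)$ and $\exp(\theta p_i/(1+\theta)-\theta\xi_i)$ have conditional means at most 1. Apply Markov's inequality to their products over $i$. □

**LEMMA 4.** *Let $v,v_1,\dots,v_n$ be i.i.d. in $\{-1,0,1\}$, and let $0<\theta\le1/2$ and $u\ge0$. With probability at least $1-2e^{-u}$,*
$$\mathbf Ev-\frac u{\theta n}\le\frac1n\sum_i(v_i+\theta|v_i|)\le\mathbf Ev+4\theta\,\mathbf E|v|+\frac u{\theta n}.$$

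**Proof:** Put $w=\theta v+\theta^2v^2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbf Ee^{-w}\le\exp(-\theta\mathbf Ev)$. Since $|w|\le\frac32\theta|v|\le1$, we have
$$\mathbf Ee^w\le1+\mathbf Ew+\mathbf Ew^2\le\exp(\theta\mathbf Ev+4\theta^2\mathbf E|v|).$$
Markov's inequality gives both bounds. □

## 3. Learning from a window

Fix $t>m$. Throughout this section we condition on $\mathcal H_{t-m-1}$ and put
$$P=P_{t-m},\qquad \omega=\max_{t-m\le i\le t}\|P_i-P\|\le2\omega_t(m).$$
Thus $P$ is fixed, while $\omega$ is still random. Fix² $f\in\mathcal F$ whose error $\beta=\mathrm{er}_P(f)$ is within $1/m$ of the best in $\mathcal F$. The algorithm knows none of $P$, $f$, $\beta$ and $\omega$.

### 3.1. Comparison with a fixed environment

**LEMMA 5.** *After enlarging the probability space and the filtration, there are adapted examples $\tilde z_{t-m},\dots,\tilde z_{t-1}$ such that, given the past before time $i$, $z_i$ has distribution $P_i$, $\tilde z_i$ has distribution $P$, and $z_i\ne\tilde z_i$ with probability $\|P_i-P\|$.*

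**Proof:** Use independent auxiliary randomness at each time. Given $z_i$, set $\tilde z_i=z_i$ with probability $\min\{1,P(z_i)/P_i(z_i)\}$. Otherwise draw $\tilde z_i$ with probabilities proportional to $(P-P_i)_+$. The second case has conditional probability $\|P_i-P\|$, and the conditional distribution of $\tilde z_i$ is $\min\{P,P_i\}+(P-P_i)_+=P$. □

Consequently, the $\tilde z_i$ in any interval are i.i.d. and independent of everything before that interval. The set of times at which $z_i\ne\tilde z_i$ is not independent of them, and we will have to account for this.

### 3.2. Refining a hypothesis

Let $I$ be an interval of $n$ times in the window, where $n$ is a power of 2. For $U\subseteq I$, let $q(U)$ be the least $q\in\{1,2,4,\dots,n\}$ such that $U$ is a union of blocks when $I$ is cut into $q$ equal consecutive blocks. Then $q(U\cup V)\le\max\{q(U),q(V)\}$, and
$$\sum_{U\subseteq I}e^{-2q(U)}\le\sum_{q\ge1}2^qe^{-2q}<\frac12.\tag{1}$$

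**LEMMA 6.** *To each $B\subseteq I$ one can assign a set $\bar B$ with $B\subseteq\bar B\subseteq I$ and $q(\bar B)\le8|B|+1$, such that $|\bar B|\le n/4$ if $|B|\le n/4$, and $\bar B=B$ otherwise.*

**Proof:** If $B$ is empty or $|B|>n/4$, take $\bar B=B$. Otherwise let $q\le n$ be the least power of 2 that is at least $4|B|$. Let $\bar B$ be the union of the blocks of length $n/q$ that meet $B$. □

For $E\subseteq Z$, which will be the error set of an earlier hypothesis, let
$$\Pi(E)=\big\{\{i\in I:z_i\in E\cap E_{f'}\}:f'\in\mathcal F\big\}.$$
A *refinement of $E$ on $I$* is a pair $(\pi,U)$ with $\pi\in\Pi(E)$ and $U\subseteq I$. Its *hypothesis* is the output of $A$ on $(z_i)_{i\in I\setminus(\pi\cup U)}$, and its *cost* is $\ln|\Pi(E)|+2q(U)$. By (1), the sum of $e^{-\text{cost}}$ over all refinements of $E$ is at most $1/2$.

For the analysis, define
$$B=\{i\in I:\tilde z_i\in E_f\setminus E\},\qquad C=\{i\in I:\tilde z_i\ne z_i\}.$$
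The *guided* refinement has $\pi=\{i\in I:z_i\in E\cap E_f\}$ and $U=\bar B\cup\bar C$. The important feature of the next lemma is that its first bound does not involve $E$.

**LEMMA 7.** *Suppose $E$ is determined before $I$ begins. Let $u\ge1$ and $0<\gamma\le1$. With probability at least $1-5e^{-u}$, the hypothesis $g$ and cost $\kappa$ of the guided refinement satisfy*
$$P(E_g\setminus E_f)\lesssim\frac{d+u}n+\omega,\tag{2}$$
$$\kappa\lesssim nP(E_f\setminus E)+\gamma nP(E)+d\ln\frac1\gamma+n\omega+u.\tag{3}$$

**Proof:** Condition on the past before $I$. By Lemma 3 with $\theta=1$, except with probability $3e^{-u}$,
$$|C|\le2n\omega+u,\qquad |B|\le2nP(E_f\setminus E)+u,\qquad |\{i\in I:\tilde z_i\in E\}|\le2nP(E)+u.$$
Then at most $M=2nP(E)+u+|C|$ of the $z_i$ lie in $E$, so $\ln|\Pi(E)|\le d\ln(1/\gamma)+\gamma M$ by Lemma 2. Lemma 6 gives $q(U)\le8|B|+8|C|+1$. This proves (3).

For $T\subseteq I$, let $g[T]$ be the output of $A$ on those $\tilde z_i$, $i\in T$, that lie outside $E_f$. If $i\notin U$, then $z_i=\tilde z_i\notin E_f\setminus E$, so $i\in\pi$ exactly when $\tilde z_i\in E_f$. Therefore
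$$g=g[I\setminus(\bar B\cup\bar C)].$$

We first record a consequence of Lemma 1. Let $Q$ be any distribution, let $S\sim Q^k$, and let $S'$ consist of the members of $S$ outside $E_f$. Then, except with probability $2e^{-u}$,
$$Q(E_{A(S')}\setminus E_f)\le4c_0(d+u)/k.\tag{4}$$
To see this, let $p=1-Q(E_f)$, which we may assume is positive. Let $\tau$ be the error of $A(S')$ under $Q(\cdot\mid Z\setminus E_f)$. Given its length, $S'$ is an i.i.d. sample from this realizable distribution. Lemma 1 gives $|S'|\tau\le c_0(d+u)$, and Lemma 3 gives $kp\le2|S'|+2u$. Hence $kp\tau\le4c_0(d+u)$, which is (4).

Now fix a nonrandom $V\subseteq I$ with $|V|\le n/4$, and put $u_V=u+2q(V)$. We claim that, except with probability $4e^{-u_V}$,
$$P\big(E_{g[I\setminus(\bar B\cup V)]}\setminus E_f\big)\le8c_0(d+u_V)/n.\tag{5}$$

If $|B|>n/4$, then $\bar B=B$. The examples indexed by $B$ lie in $E_f$ and are discarded anyway, so the hypothesis in (5) is $g[I\setminus V]$. Apply (4) with $Q=P$ to $I\setminus V$, without conditioning on $B$. It shows that the probability that $|B|>n/4$ and (5) fails is at most $2e^{-u_V}$.

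For the remaining case, condition on any value of $B$ with $|B|\le n/4$. The $\tilde z_i$ with $i\notin B$ are then i.i.d. from $Q=P(\cdot\mid Z\setminus(E_f\setminus E))$. The set $I\setminus(\bar B\cup V)$ is fixed, is disjoint from $B$, and has at least $n/2$ elements. Also $P\le Q$ on subsets of $Z\setminus E_f$. By (4), the conditional probability that (5) fails is at most $2e^{-u_V}$. This proves the claim.

By (1), inequality (5) holds for all such $V$ at once, except with probability $2e^{-u}$. If $|C|\le n/4$, we obtain (2) by taking $V=\bar C$, since $q(\bar C)\lesssim n\omega+u$. If $|C|>n/4$, then $1<8\omega+4u/n$ and (2) is trivial. □

### 3.3. Chaining

We now refine repeatedly, on intervals of geometrically increasing length. A hypothesis is judged by adding up penalized estimates of the changes in error along its path. Early changes are large and cheap to describe, and later changes are small and more expensive.

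**LEMMA 8.** *Let $N=4^J$ with $3N\le m$, let $r\in\{0,\dots,J\}$, and put $\lambda=2^{-r}$. A deterministic algorithm, given $N$, $r$ and the first $3N$ examples of the window, outputs a hypothesis $h^{(r)}$ such that for each $u\ge1$, with probability at least $1-11e^{-u}$,*
$$\mathrm{er}_P(h^{(r)})-\beta\lesssim\lambda\beta+\frac{d+u}{\lambda N}+\omega.$$

**Proof:** For $j=0,\dots,r$, put
$$n_j=4^j\lambda^2N,\qquad \theta_j=2^j\lambda/4.$$
Each $n_j$ is a power of 4. Also $\theta_r=1/4$, $\sum_j\theta_j\le1/2$ and $\sum_j1/\theta_j\le8/\lambda$. Take consecutive intervals $I_0,\dots,I_r,I^*$ of lengths $n_0,\dots,n_r,N$. Their total length is less than $3N$.

*The algorithm.* Build a tree whose root has level $-1$ and error set $\emptyset$. For $0\le j\le r$, the children of a node at level $j-1$ are the refinements of its error set on $I_j$. The error set of a child is that of its hypothesis.

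For a non-root node $\mu$ at level $j$, let $E_\mu$ be its error set, and let $K(\mu)$ be the sum of the costs along its path. Put $\theta_\mu=\theta_j$ and
$$v_\mu=\mathbf 1_{E_\mu}-\mathbf 1_{E_{\mathrm{parent}(\mu)}}.$$
Write $\mu\preceq\nu$ if $\mu$ is a non-root node on the path to $\nu$, including $\nu$ itself. Output the hypothesis of a non-root node minimizing
$$\mathrm{score}(\nu)=\sum_{\mu\preceq\nu}\left[\frac1N\sum_{i\in I^*}\big(v_\mu(z_i)+\theta_\mu|v_\mu(z_i)|\big)+\frac{K(\mu)}{\theta_\mu N}\right],$$
with ties broken by a fixed rule.

*Accuracy of the scores.* The nodes at level $j$ contribute at most $2^{-j-1}$ to $\sum_\mu e^{-K(\mu)}$, so this sum is at most 1. The tree is determined before $I^*$ begins. We may therefore apply Lemma 4 to $(v_\mu(\tilde z_i))_{i\in I^*}$ for every $\mu$, with $u+K(\mu)$ in place of $u$. The total failure probability is at most $2e^{-u}$.

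The sum of the $v_\mu$ over $\mu\preceq\nu$ is $\mathbf 1_{E_\nu}$, so each example contributes between $0$ and $3/(2N)$ to a score. Except with probability $e^{-u}$, at most $2N\omega+u$ times in $I^*$ have $z_i\ne\tilde z_i$. Put $R=3\omega+10u/(\lambda N)$, and write $P|v|$ for the mean of $|v|$ under $P$. We conclude that every $\nu$ satisfies
$$P(E_\nu)-R\le\mathrm{score}(\nu)\le P(E_\nu)+\sum_{\mu\preceq\nu}\left[4\theta_\mu P|v_\mu|+\frac{2K(\mu)}{\theta_\mu N}\right]+R.\tag{6}$$
It remains to find one node for which the right side is small.

*A good path.* Starting at the root, follow guided refinements to obtain $\nu_0,\dots,\nu_r$. Let
$$a_j=P(E_{\nu_j}\setminus E_f),\qquad b_j=P(E_f\setminus E_{\nu_j}),$$
with $a_{-1}=0$ and $b_{-1}=\beta$ for the root. Then $P(E_{\nu_j})=\beta+a_j-b_j$.

Apply Lemma 7 at level $j$ with $u+j$ in place of $u$ and with $\gamma=4^{-j}$. All these applications succeed except with probability $5e^{-u}\sum_je^{-j}\le8e^{-u}$. By (2), $a_j\lesssim(d+u+j)/n_j+\omega$, and so
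$$\sum_{j=0}^r\theta_ja_j\lesssim\sum_{j=0}^r\frac{d+u+j}{2^j\lambda N}+\omega\lesssim\frac{d+u}{\lambda N}+\omega.\tag{7}$$

Let $\ell$ be the first $j\ge0$ with $b_j\ge a_j$, or let $\ell=r$ if there is none. For $1\le j\le\ell$ we have $b_{j-1}<a_{j-1}$ and $P(E_{\nu_{j-1}})\le\beta+a_{j-1}$. Put $W=d+u+n_0\beta$. Since $n_j=4n_{j-1}$ and $4^{-j}n_j=n_0$, inequality (3) bounds the cost $\kappa_j$ of the $j$th step by
$$\kappa_j\lesssim n_ja_{j-1}+n_0\beta+dj+n_j\omega+u+j\lesssim(j+1)W+n_j\omega.$$
The last bound also holds for $j=0$, directly from (3). Hence $K(\nu_j)\lesssim(j+1)^2W+n_j\omega$ for $j\le\ell$, and
$$\sum_{j=0}^\ell\frac{K(\nu_j)}{\theta_jN}\lesssim\frac W{\lambda N}\sum_{j\ge0}\frac{(j+1)^2}{2^j}+\omega\sum_{j=0}^r2^j\lambda\lesssim\lambda\beta+\frac{d+u}{\lambda N}+\omega.\tag{8}$$

The triangle inequality gives $P|v_{\nu_j}|\le(a_j+b_j)+(a_{j-1}+b_{j-1})$. Using $b_j<a_j$ for $0\le j<\ell$, we get
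$$\begin{aligned}
P(E_{\nu_\ell})-\beta+\sum_{j=0}^\ell4\theta_jP|v_{\nu_j}|
&\le a_\ell-b_\ell+4\theta_\ell(a_\ell+b_\ell)+\lambda\beta+24\sum_{j=0}^{\ell-1}\theta_ja_j\\
&\le(1-4\theta_\ell)(a_\ell-b_\ell)+\lambda\beta+24\sum_{j=0}^\ell\theta_ja_j.
\end{aligned}$$
The first term on the last line is at most 0: either $b_\ell\ge a_\ell$, or $\ell=r$ and $4\theta_\ell=1$. The chosen node has score at most $\mathrm{score}(\nu_\ell)$, so (6), (7) and (8) give the lemma. □

One more validation step chooses $r$.

**THEOREM 1.** *For each $\mathcal F$ and $m$ there is a deterministic algorithm $A_m$ with the following property. For every environment, every $t>m$ and every $0<\delta<1$, with probability at least $1-\delta$, the hypothesis $h=A_m(z_{t-m},\dots,z_{t-1})$ satisfies*
$$\mathrm{er}_{P_t}(h)-L_t\lesssim\sqrt{\frac{L_tD}m}+\frac Dm+\omega_t(m),\qquad D=d+\ln\frac1\delta.$$

**Proof:** The bound is trivial for $m<4$. Otherwise let $N=4^J$ be the largest power of 4 with $4N\le m$. Compute $h^{(0)},\dots,h^{(J)}$ from the first $3N$ examples. Let $\hat p_r$ be the fraction of the next $N$ examples that $h^{(r)}$ misclassifies. Output the $h^{(r)}$ minimizing
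$$S_r=(1+2^{-r})\hat p_r+2^r/N.$$

For the analysis, put $u=\ln(15/\delta)$. The number $\min\{1,\sqrt{(d+u)/(\beta N)}\}$, read as 1 if $\beta=0$, lies in $[2^{-J},1]$. Round it down to a power of two, $\lambda=2^{-s}$. Then
$$\Phi:=\lambda\beta+\frac{d+u}{\lambda N}+\omega\lesssim\sqrt{\frac{\beta D}m}+\frac Dm+\omega.$$
By Lemma 3, $\hat p_s\le(1+\lambda)(\mathrm{er}_P(h^{(s)})+\omega)+u/(\lambda N)$ except with probability $e^{-u}$. With Lemma 8, this gives $S_s\le\beta+O(\Phi)$ except with probability $12e^{-u}$.

Next apply the second inequality of Lemma 3 to each $h^{(r)}$, with $\theta=\max\{2^{-r},\lambda\}$ and with $u+|r-s|$ in place of $u$. Except with probability $3e^{-u}$, all $r$ satisfy
$$\mathrm{er}_P(h^{(r)})\le(1+\theta)\hat p_r+\frac{2(u+|r-s|)}{\theta N}+\omega.$$
If $r\le s$, then $\theta=2^{s-r}\lambda$ and the middle term is at most $4u/(\lambda N)$. If $r>s$, then $\theta=\lambda$ and $2(r-s)/\lambda\le2^r$. In both cases,
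$$\mathrm{er}_P(h^{(r)})\le(1+\lambda)S_r+\frac{4u}{\lambda N}+\omega.$$
The chosen $r$ has $S_r\le S_s$, so $\mathrm{er}_P(h)\le\beta+O(\Phi)$ with probability at least $1-\delta$.

Finally, $\mathrm{er}_{P_t}(h)\le\mathrm{er}_P(h)+\omega$ and $\beta\le L_t+\omega+1/m$. The theorem follows from $\sqrt{\omega D/m}\le\omega+D/m$ and $\omega\le2\omega_t(m)$. □

## 4. Tracking

### 4.1. A known bound on the drift

**THEOREM 2.** *There is a constant $c>0$ such that for every $\mathcal F$, $0<\epsilon\le1$ and $0\le L\le1$, if*
$$\Delta\le\frac{c\,\epsilon^3}{d\,(L+\epsilon)},$$
*then a deterministic algorithm $(\epsilon,\Delta,L)$-tracks $\mathcal F$. Its guarantee holds at all times after the first $O(d(L+\epsilon)/\epsilon^2)$.*

**Proof:** Apply $A_m$ to the last $m$ examples. Let $c_1$ be the constant in Theorem 1, and for $t>m$ put
$$G=\sqrt{\frac{L_td}m}+\frac dm,\qquad \xi=\frac{\big(\mathrm{er}_{P_t}(h_t)-L_t-c_1\omega_t(m)\big)_+}{c_1G}.$$
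Since $d+u\le d(1+u)$, Theorem 1 gives $\Pr(\xi>1+u)\le e^{-u}$ for all $u\ge0$. Thus $\mathbf E\xi^2\le5$. Also $\mathbf E\,\omega_t(m)\le m\Delta$, by the triangle inequality. The Cauchy–Schwarz inequality now yields
$$\Pr(h_t(x_t)\ne y_t)-\mathbf EL_t\le c_1m\Delta+c_1\sqrt{5\,\mathbf EG^2}\lesssim m\Delta+\sqrt{\frac{Ld}m}+\frac dm.$$
Take $m=\lceil c_2d(L+\epsilon)/\epsilon^2\rceil$ with $c_2\ge1$. The last expression is then at most $(2cc_2+c_2^{-1/2}+c_2^{-1})\epsilon$. Choose $c_2$ large, and then $c$ small. □

### 4.2. Unknown drift

For independent examples, Mazzetto and Upfal [18] compete with the best window, with statistical term $\sqrt{D_m/m}$ in the notation below. Their measure of drift can be smaller than total variation. Hanneke, Kanade and Yang [7] treat independent realizable examples, with statistical term of order $(d\ln(m/d)+\ln(1/\delta))/m$. Like [18], we compare windows of doubling lengths. We do so in chronological order, so that each hypothesis is tested only on later examples.

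**THEOREM 3.** *For each $\mathcal F$ and $0<\delta<1$ there is a deterministic algorithm such that, for every environment and every $t\ge2$, with probability at least $1-\delta$,*
$$\mathrm{er}_{P_t}(h_t)-L_t\lesssim\min_{1\le m<t}\left\{\sqrt{\frac{L_tD_m}m}+\frac{D_m}m+\omega_t(m)\right\},$$
*where $D_m=d+\ln(1/\delta)+\ln\ln(m+2)$.*

**Proof:** The terms with $m<4$ are at least $1/4$, so we may ignore them and assume $t>4$. For each $k\ge0$ with $4\cdot2^k<t$, put
$$n_k=2^k,\qquad u_k=\ln\frac{4(k+2)^3}\delta,\qquad \eta_k=\sqrt{\frac{d+u_k}{n_k}}.$$
Let block $k$ consist of the times $t-4n_k,\dots,t-2n_k-1$. Let $g_k$ be the output of $A_{n_k}$ on its first half, and let $\hat p_k(h)$ be the error frequency of $h$ on its second half.

For the largest $k$, set $H_k=g_k$. For smaller $k$, in decreasing order, set $H_k=g_k$ if
$$\sqrt{\hat p_k(g_k)}+7\eta_k<\sqrt{\hat p_k(H_{k+1})},\tag{9}$$
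and set $H_k=H_{k+1}$ otherwise. Output $H_0$.

Write $p(h)=\mathrm{er}_{P_t}(h)$, $w_k=\omega_t(4n_k)$ and $\phi_k=\eta_k\sqrt{L_t}+\eta_k^2$. Let $\bar p_k(h)$ be the average of $\mathrm{er}_{P_i}(h)$ over the second half of block $k$, so that $|\bar p_k(h)-p(h)|\le w_k$. Every distribution in block $k$ is within $w_k$ of $P_t$. Hence Theorem 1 gives, except with probability $e^{-u_k}$,
$$p(g_k)-L_t\lesssim\phi_k+w_k.\tag{10}$$

Apply both parts of Lemma 3 with $u=u_k$, for $h\in\{g_k,H_{k+1}\}$ and every $\theta\in\{1,1/2,\dots,2^{-k}\}$. For either ordering $(a,b)$ of $\hat p_k(h)$ and $\bar p_k(h)$, we get $a\le(1+\theta)b+2\eta_k^2/\theta$. Rounding $\min\{1,\eta_k/\sqrt b\}$ down to such a $\theta$ gives $a\le(\sqrt b+3\eta_k)^2$. Thus
$$\left|\sqrt{\hat p_k(h)}-\sqrt{\bar p_k(h)}\right|\le3\eta_k.\tag{11}$$
The total failure probability is at most $\sum_k(4k+5)e^{-u_k}\le\delta$. Assume (10) and (11) for all $k$.

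If (9) fails, then $\sqrt{\bar p_k(H_{k+1})}\le\sqrt{\bar p_k(g_k)}+13\eta_k$. Squaring and using (10) shows that, whichever way the test goes,
$$p(H_k)-L_t\lesssim\phi_k+w_k.\tag{12}$$

Next we bound the harm done by a replacement. Suppose (9) holds and $p(g_k)>\max\{p(H_{k+1}),L_t\}$. By (11),
$$2\eta_k\sqrt{\bar p_k(g_k)}+\eta_k^2<\bar p_k(H_{k+1})-\bar p_k(g_k)\le2w_k.$$
Since $L_t\le\bar p_k(g_k)+w_k$, this implies $\phi_k\lesssim w_k$. By (10), $p(g_k)-L_t\lesssim w_k$. Therefore, in all cases,
$$p(H_k)-L_t\le\max\{p(H_{k+1})-L_t,\;c_3w_k\}$$
for an absolute constant $c_3$.

As $w_k$ is nondecreasing in $k$, this and (12) give $p(H_0)-L_t\lesssim\phi_k+w_k$ for every $k$. Given $4\le m<t$, take the largest $k$ with $4n_k\le m$. □

## 5. Lower bounds

### 5.1. All algorithms

The following argument combines the usual small-error construction (see [5]) with a gradually introduced bias, in the manner of [2, 3].

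**THEOREM 4.** *Let $d\ge2$, $0<\epsilon\le1/16$ and $0\le L\le1$. If $\Delta\ge2^{15}\epsilon^3/(d(L+\epsilon))$, then no algorithm $(\epsilon,\Delta,L)$-tracks $\mathcal F$. This holds even for randomized algorithms and oblivious environments.*

**Proof:** Let $k=d-1$, let $w_0,\dots,w_k$ be shattered by $\mathcal F$, and put $\rho=L/4$ and $\alpha=8\epsilon$. For $\sigma\in\{0,1\}^k$ and $0\le a\le\alpha$, define $Q_{\sigma,a}$ as follows. For $1\le i\le k$, it gives mass $(\rho+a)/k$ to $(w_i,\sigma_i)$ and mass $\rho/k$ to $(w_i,1-\sigma_i)$. The remaining mass is on $(w_0,0)$. The best error in $\mathcal F$ is $\rho\le L$, and $\|Q_{\sigma,a}-Q_{\sigma,a'}\|=|a-a'|$.

The environment runs in phases. Within a phase $\sigma$ is fixed, while $a$ takes the values $0,\Delta,2\Delta,\dots$, is capped at $\alpha$, and then retraces its steps to 0. Since $Q_{\sigma,0}$ does not depend on $\sigma$, we may change $\sigma$ between phases.

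Fix the earlier phases, and let $\sigma,\sigma'$ differ in one coordinate. For $0<a\le\alpha$,
$$\sum_z\left(\sqrt{Q_{\sigma,a}(z)}-\sqrt{Q_{\sigma',a}(z)}\right)^2=\frac2k\left(\sqrt{\rho+a}-\sqrt\rho\right)^2\le\frac{2\alpha^2}{k(\rho+\alpha)}.$$
This squared Hellinger distance is subadditive over products and bounds the squared total variation distance. Fewer than $\alpha/\Delta$ examples of the phase have $a>0$ and precede its peak. So the two laws of the sample seen before the peak have squared total variation distance at most $2\alpha^3/(k(\rho+\alpha)\Delta)\le1/4$.

It follows that, for uniformly random $\sigma$, the hypothesis used at the peak labels each $w_i$ differently from $\sigma_i$ with probability at least $1/4$. Each such disagreement adds $\alpha/k$ to its error. Hence some $\sigma$ forces expected excess error at least $\alpha/4=2\epsilon$. Choosing such a $\sigma$ in each phase defeats the algorithm infinitely often. □

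### 5.2. The hypercube algorithm

Long's realizable algorithm [15, Section 4] forms the set $F\subseteq\{0,1\}^m$ of labelings by $\mathcal F$ of the last $m$ instances, including the current one, in sorted order.³ It orients the hypercube so that each vertex $v$ has outdegree at most $15(\mathrm{VCdim}(F)+\mathrm{dist}(v,F))$, where $\mathrm{dist}$ is Hamming distance. Call such an orientation *admissible*. The known labels determine an edge, and the algorithm predicts according to its head. Long's analysis applies to every admissible orientation.

The next theorem shows that this guarantee does not extend to our setting. As in [14], correctly labeled examples are used to break exchangeability.

**THEOREM 5.** *For each $d$ there are a class of VC-dimension $d$ and a choice of admissible orientations with the following property. For every $0<\Delta\le1/16$ and every $m$, there is an environment with $L_t=0$ and $\|P_{t+1}-P_t\|\le\Delta$ in which the algorithm errs with probability at least $\frac1{13}\min\{1,d\sqrt\Delta\}$ at all large times.*

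**Proof:** Let $X$ consist of the natural numbers, called *points*, and the finite sets of natural numbers, called *lists*. Let $\mathcal F$ contain the functions that vanish on lists and equal 1 on at most $d$ points. Every label will be 0.

If a point is repeated in the window, use any admissible orientation. Otherwise, consider the points in the window that belong to none of its lists. *Select* the $d$ smallest of them, or all of them if there are fewer. Direct every edge toward its endpoint with fewer ones, and then reverse the edges at the zero vertex that correspond to selected points.

The zero vertex has outdegree at most $\mathrm{VCdim}(F)$. Any other $v$ has outdegree at most its number of ones, which is at most $\mathrm{VCdim}(F)+\mathrm{dist}(v,F)$. So the orientation is admissible, and the algorithm errs whenever $x_t$ is selected.

Put $s=\lceil\Delta^{-1/2}\rceil$, so that $s\Delta\le5/16$. Let $R_\tau$ be the list of points drawn at times in $(\tau-m,\tau]$. At time $t$, for each $j\in\{1,\dots,s\}$, the environment sets $x_t=R_{t-j}$ with probability $\Delta$. With the remaining probability it draws a point uniformly from $\{1,\dots,(2m+s)^2\}$. Passing from $P_t$ to $P_{t+1}$ moves mass $\Delta$ from $R_{t-s}$ to $R_t$.

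Let $t>2m+s$. With probability at least $(1-s\Delta)(1-e^{-s^2\Delta})\ge2/5$, the instance $x_t$ is a point and one of the preceding $s$ instances is a list. Condition on any pattern of points and lists for which this happens. With conditional probability at least $1/2$, the points drawn at the last $2m+s$ times are distinct. Given this event, those points are exchangeable, and $x_t$ belongs to no list in the window.

Any point in the window drawn at or before time $t-2s$ belongs to the recent list, which is then also in the window. So $x_t$ is selected if it is among the $d$ smallest of the at most $2s$ points drawn after time $t-2s$. This has conditional probability at least $\min\{1,d/(2s)\}$. Since $2s\le\frac52\Delta^{-1/2}$, the bound follows. □

In these same environments, the algorithm of Theorem 2 errs with probability $O(\sqrt{d\Delta})$.

## Notes

1. The distance $d_{TV}$ of [15] is twice ours. This affects only constants.
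2. Since $X$ is countable, $\mathcal F$ has a countable subclass that is dense under pointwise convergence. Taking its first suitable member makes $f$ a measurable function of $P$.
3. The algorithm also attaches random tags to the instances to make them distinct. The orientations in Theorem 5 ignore the tags.
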